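\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\swapnumbers
\newtheorem{proposition}{Proposition}
\newtheorem{example}[proposition]{Example}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}

\newcommand{\id}{\mathrm{id}}
\newcommand{\cL}{\mathcal{L}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Two monotone shocks generate every bivariate copula}\\[8mm]
{\bf Abstract}
\end{center}

{\small\noindent
In Marshall's model a common shock moves both components of a system in the same direction. In the model behind the reflected maxmin copulas of Ko\v{s}ir and Omladi\v{c} \cite{KoOm} it moves them in opposite directions. We show that one shock of each kind can model any bivariate dependence, if arbitrary monotone linking functions are allowed. Every bivariate copula is the distribution function of $(f(S,T),g(S,1-T))$, where $f$ and $g$ are nondecreasing in each variable and $S,T$ are independent and uniform. The shocks may also be given any absolutely continuous copula. It follows that bivariate copulas are exactly the functions $\max_s\{A(u,s)+B(v,s)-s\}$, where $A$ and $B$ are copulas concave in the second variable. For independent shocks we construct the two extreme representations, determine when the shocks can be recovered from the components, and prove that a Baire-typical copula has only one representation. In three dimensions we give a copula that cannot even be approximated by models with independent, monotonically acting shocks, however many are used.
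}

\section{Introduction}

A shock model explains dependence by tracing it back to independent sources of randomness, each of which acts on each component of a system in a definite direction. This causal reading accounts for much of the appeal of shock models in reliability and in credit risk. It is natural to expect a price for it, namely that only special copulas admit such a reading. (We refer to \cite{Nels} for the general theory of copulas.)

In the model of Marshall and Olkin \cite{MaOl,Mars} two lifetimes are given by $X_1=\min\{Z_1,Z_3\}$ and $X_2=\min\{Z_2,Z_3\}$, with $Z_1,Z_2,Z_3$ independent. In the maxmin model of Omladi\v{c} and Ru\v{z}i\'{c} \cite{OmRu} the first minimum becomes a maximum. In both cases an increase of $Z_3$ moves the two components in the same direction. Following Lehmann \cite{Lehm} we call such a shock \emph{concordant}. Ko\v{s}ir and Omladi\v{c} \cite{KoOm} reflect the second variable of the maxmin model. Their reflected maxmin (RMM) copulas are those of the pairs
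\[
 (\max\{Z_1,Z_3\},\ \max\{-Z_2,-Z_3\}).
\]
Here $Z_3$ is \emph{discordant}: it moves the components in opposite directions.

These models have been extended to more shocks, to dependent shocks and to iterated linkages \cite{DuOmOrRu,KBKoMoOm,MaScSc,ViOm}, each time producing a particular class of copulas. Independent shocks of a single kind cannot produce all copulas. Whatever their number and whatever the monotone linking functions, concordant shocks give positive quadrant dependence and discordant shocks give negative quadrant dependence \cite{Lehm}. There are even associated random vectors that are not increasing functions of finitely many independent variables \cite{Kahn}. So we ask what can be modeled when both kinds of shock are present.

For two components the answer is everything, and one shock of each kind suffices. Our main result, Theorem \ref{thm:main}, says that every copula $C$ is the distribution function (d.f.) of a pair
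\begin{equation}\label{eq:model}
 U=f(S,T),\qquad V=g(S,1-T),
\end{equation}
where $S,T$ are independent and uniform on $(0,1)$, and $f,g$ are nondecreasing in each variable, though not necessarily continuous. No idiosyncratic shocks are needed and nothing is assumed about $C$. The same holds if $(S,T)$ has any prescribed absolutely continuous copula. One may think of $U$ and $V$ as quantity and price, of $S$ as a demand shock and of $T$ as a supply shock (cf.\ \cite{Read}). Then the usual sign restrictions, even together with independence of the shocks, exclude no joint distribution at all.

Formula \eqref{eq:model} imposes four monotonicity conditions. The conditional quantile construction \cite{Rose} always satisfies three of them, but it satisfies the fourth only if one component is stochastically monotone in the other. The closest earlier results known to us are combinatorial. For a distribution with finitely many atoms in general position, \eqref{eq:model} amounts to a tiling of a square by rectangles with prescribed areas and relative positions (Proposition \ref{prop:tiling}). Such tilings can be obtained from the entropy splitting theorem for perfect graphs \cite{CKLMS} together with sequence pairs \cite{MFNK}, and they are closely related to floorplans with prescribed areas or masses \cite{Fels,WiKoCe}. Approximation by tilings is thus another route to the existence statement, although we have not seen this connection made. Our proof is different and self-contained, and it also singles out canonical representations. It uses the $c$-transform of optimal transport \cite[Chapter 5]{Vill}, with the copula itself as the cost, and an iteration like the one for bi-convex hulls \cite{AuHa}.

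In Section \ref{sec:models} we set up the model and the transform. Section \ref{sec:main} contains the main theorem. In Section \ref{sec:gen} we derive a closed form valid for all copulas and find the extreme representations. Section \ref{sec:stat} deals with recovering the shocks and the linking functions. In Section \ref{sec:three} we show that the theorem has no trivariate analogue.

\section{Shock models revisited}\label{sec:models}

Copulas are bivariate until Section \ref{sec:three}. We write $I=[0,1]$ and $Q=(0,1)^2$. We denote by $\Pi$, $M$ and $W$ the product copula and the upper and lower Fr\'echet--Hoeffding bounds, and by $\mu_C$ the measure of a copula $C$. For points of the plane, $p<q$ means strict inequality in both coordinates.

\medskip
\textbf{Definition.} A \emph{linking function} is a Borel function $Q\to\mathbb{R}$ that is nondecreasing in each variable. For linking functions $f,g$ put
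\[
 \Phi(s,t)=(f(s,t),g(s,1-t)).
\]
Let the d.f.\ of $(S,T)$ be a copula $D$. We call $(f,g)$ a \emph{representation} of a bivariate d.f.\ $H$ \emph{over} $D$ if $\Phi(S,T)$ has d.f.\ $H$. When $D$ is not mentioned we mean $D=\Pi$, and we identify representations that agree almost everywhere (a.e.).

\begin{example}
The copula $\frac12(M+W)$, which is not quadrant dependent in either sense, has a representation.
\end{example}

\begin{proof}
Let $h(s,t)=\max\{s,t\}$ if $s+t>1$, and $h(s,t)=\min\{s,t\}$ otherwise. This linking function selects the argument farther from $\frac12$. So $(h(S,T),h(S,1-T))$ equals $(S,S)$ if $|S-\frac12|>|T-\frac12|$, and $(T,1-T)$ if the opposite inequality holds. The two cases are equally likely. In both of them $h(S,T)$ has the same continuous d.f.\ $F$, and its law is symmetric about $\frac12$. Take $f=g=F\circ h$.
\end{proof}

We need a version of Helly's selection theorem.

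\begin{lemma}\label{lem:helly}
Every sequence of linking functions $f_n:Q\to I$ has a subsequence that converges a.e.\ to a linking function.
\end{lemma}

\begin{proof}
Pass to a subsequence converging at all rational points $q\in Q$, and put $f(p)=\sup_{q<p}\lim_n f_n(q)$. This function is nondecreasing in each variable and lower semicontinuous. For small $\varepsilon>0$,
\[
 f(p)\le\liminf f_n(p)\le\limsup f_n(p)\le f(p+(\varepsilon,\varepsilon)).
\]
On each line of slope one $f$ is monotone, so it has only countably many jumps. Hence $f_n\to f$ a.e.\ by Fubini's theorem.
\end{proof}

\textbf{Comment.} For the same reason, a linking function $f:Q\to I$ agrees a.e.\ with
\[
 \sup_q\,\min\{f(q)\mathbf{1}_{s>q_1},\ \mathbf{1}_{t>q_2}\},
\]
where $q=(q_1,q_2)$ runs over the rational points of $Q$. So all our linkages are built from countably many maxima and minima of monotone transforms of the shocks.

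\medskip
From now on fix a copula $C$. For functions on $I$ write $\varphi\preceq\psi$ if $\psi-\varphi$ is nondecreasing. The symbol $\le$ denotes the pointwise order. For $s\in I$ let
\[
 \cL_s=\{\varphi:I\to I\,;\ 0\preceq\varphi\preceq\id,\ \varphi(0)=0,\ \varphi(1)=s\}.
\]
These functions are nondecreasing and $1$-Lipschitz, and $\cL_0=\{0\}$, $\cL_1=\{\id\}$. For $\varphi,\psi\in\cL_s$ define
\begin{equation}\label{eq:conj}
\begin{split}
 \varphi^\sharp(v)&=\min_{u\in I}\{C(u,v)+s-\varphi(u)\},\\
 \psi^\flat(u)&=\min_{v\in I}\{C(u,v)+s-\psi(v)\}.
\end{split}
\end{equation}
The following picture may help, although we do not use it. If $\mu_C$ is restricted to a lower set of mass $s$ and $\varphi$ is the first marginal d.f.\ of the restriction, then $\varphi^\sharp$ is the second one.

\begin{lemma}\label{lem:conj}
The following statements hold, also with $\sharp$ and $\flat$ interchanged.
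\begin{description}
\item[(a)] If $\varphi_1\in\cL_{s_1}$, $\varphi_2\in\cL_{s_2}$ and $\varphi_1\preceq\varphi_2$, then $\varphi_1^\sharp\preceq\varphi_2^\sharp$.
\item[(b)] The map $\sharp$ sends $\cL_s$ into itself. On $\cL_s$ it reverses the order $\le$ and does not increase the uniform distance.
\item[(c)] For $\varphi\in\cL_s$ we have $\varphi\le\varphi^{\sharp\flat}$ and $\varphi^{\sharp\flat\sharp}=\varphi^\sharp$.
\end{description}
\end{lemma}

\begin{proof}
\textbf{(a)} For $v<v'$ we have to show that
\[
 \varphi_2^\sharp(v)+\varphi_1^\sharp(v')\le\varphi_2^\sharp(v')+\varphi_1^\sharp(v).
\]
Let the two minima on the right be attained at $a$ and $b$, in this order. If $a\ge b$, estimate the two minima on the left by their values at $a$ and $b$, and use $C(a,v)+C(b,v')\le C(a,v')+C(b,v)$. If $a<b$, estimate them by their values at $b$ and $a$, and use $\varphi_2(b)+\varphi_1(a)\ge\varphi_2(a)+\varphi_1(b)$.

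\textbf{(b)} We have $0^\sharp=0$ and $\id^\sharp=\id$, so $0\preceq\varphi^\sharp\preceq\id$ by \textbf{(a)}. Moreover $\varphi^\sharp(0)=\min_u\{s-\varphi(u)\}=0$ and $\varphi^\sharp(1)=\min_u\{u+s-\varphi(u)\}=s$. The rest is clear from \eqref{eq:conj}.

\textbf{(c)} Minimizing over $v$ in $\varphi(u)\le C(u,v)+s-\varphi^\sharp(v)$ gives $\varphi\le\varphi^{\sharp\flat}$. Hence $\varphi^{\sharp\flat\sharp}\le\varphi^\sharp$ by \textbf{(b)}. The analogous inequality $\psi\le\psi^{\flat\sharp}$, applied to $\psi=\varphi^\sharp$, gives the reverse.
\end{proof}

Call $\varphi\in\cL_s$ \emph{closed} if $\varphi^{\sharp\flat}=\varphi$. By Lemma \ref{lem:conj} the closed functions are exactly those of the form $\psi^\flat$, and a uniform limit of closed elements of $\cL_s$ is closed. The largest element of $\cL_s$ is $\psi(v)=\min\{v,s\}$. Since $C$ is nondecreasing and $1$-Lipschitz in $v$, this element satisfies $\psi^\flat=C(\cdot,s)$. Therefore
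\begin{equation}\label{eq:least}
 C(\cdot,s)\ \mbox{is the smallest closed element of}\ \cL_s.
\end{equation}

Fix $n\ge2$. A \emph{chain} is a sequence $\varphi_0\preceq\varphi_1\preceq\dots\preceq\varphi_n$ of closed functions with $\varphi_k\in\cL_{k/n}$. Every chain gives an approximation of $C$.

\begin{lemma}\label{lem:chain}
For every chain and all $u,v\in I$,
\[
 C(u,v)-\frac1n\le\max_{0\le k\le n}\Bigl\{\varphi_k(u)+\varphi_k^\sharp(v)-\frac kn\Bigr\}\le C(u,v).
\]
\end{lemma}

\begin{proof}
Fix $u,v$ and put $e_k(x)=C(x,v)+\frac kn-\varphi_k(x)-\varphi_k^\sharp(v)$. By \eqref{eq:conj}, the function $e_k$ is nonnegative, which is the upper estimate, and it has a zero $x_k$. We may take $x_0=0$ and $x_n=1$. Choose $k\ge1$ with $x_{k-1}\le u\le x_k$. Both $\varphi_k-\varphi_{k-1}$ and $\varphi_k^\sharp-\varphi_{k-1}^\sharp$ are nondecreasing from $0$ to $\frac1n$. So $|e_k-e_{k-1}|\le\frac1n$, and $e_k\le\frac1n$ at both $x_{k-1}$ and $x_k$.

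Let $w$ attain the minimum defining $\varphi_k^{\sharp\flat}(u)$. Since $\varphi_k$ is closed, the function $C(\cdot,w)-\varphi_k$ is minimal at $u$. Hence
\[
 e_k(x)-e_k(u)\ge h(x)-h(u),\qquad\mbox{where}\quad h=C(\cdot,v)-C(\cdot,w).
\]
The function $h$ is monotone because $C$ is $2$-increasing. So the right-hand side is nonnegative for $x=x_{k-1}$ or for $x=x_k$, and $e_k(u)\le\frac1n$.
\end{proof}

\section{Representation of an arbitrary copula}\label{sec:main}

We first cut the range of the shock $S$ into $n$ equal intervals. Assume for now that the copula $D$ has full support, i.e., that $\mu_D$ is positive on every nondegenerate rectangle. Then
\[
 d_k(t)=D\Bigl(\frac kn,t\Bigr)-D\Bigl(\frac{k-1}n,t\Bigr),\qquad 1\le k\le n,
\]
is an increasing homeomorphism of $I$ onto $[0,\frac1n]$. Given a chain and $1\le k<n$, define $t_k(u)\in I$ by
\[
 (d_k+d_{k+1})(t_k(u))=\varphi_{k+1}(u)-\varphi_{k-1}(u),
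\]
and put
\begin{equation}\label{eq:mean}
 m_k=\varphi_{k-1}+d_k\circ t_k=\varphi_{k+1}-d_{k+1}\circ t_k.
\end{equation}
For $D=\Pi$ this is just $m_k=\frac12(\varphi_{k-1}+\varphi_{k+1})$. In general $t_k$ is nondecreasing from $0$ to $1$, so that $\varphi_{k-1}\preceq m_k\preceq\varphi_{k+1}$ and $m_k\in\cL_{k/n}$.

\begin{lemma}\label{lem:fixed}
If $D$ has full support, there is a chain such that $\varphi_k=m_k^{\sharp\flat}$ for $1\le k<n$.
\end{lemma}

\begin{proof}
Let $R_k$ be the operation that replaces the term $\varphi_k$ of a chain by $m_k^{\sharp\flat}$. The result is again a chain, by Lemma \ref{lem:conj}\textbf{(a)} and the closedness of $\varphi_{k\pm1}$. Also, $R_k$ is continuous for the uniform distance.

Next, $R_k$ preserves the pointwise order of chains. Indeed, if $\varphi_{k-1}(u)$ and $\varphi_{k+1}(u)$ are both raised, then so is $m_k(u)$. This follows from the first expression in \eqref{eq:mean} when $t_k(u)$ goes up, and from the second one otherwise. The map $\varphi\mapsto\varphi^{\sharp\flat}$ preserves $\le$ by Lemma \ref{lem:conj}\textbf{(b)}.

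By \eqref{eq:least}, the functions $\varphi_k=C(\cdot,k/n)$ form the smallest chain. Its iterates under $R=R_{n-1}\circ\dots\circ R_1$ therefore increase. All the functions involved are $1$-Lipschitz, so the iterates converge uniformly to a chain fixed by $R$. Each $R_k$ alters only the $k$-th term, so this chain is fixed by every $R_k$.
\end{proof}

\begin{proposition}\label{prop:approx}
Let the d.f.\ of $(S,T)$ be a copula $D$ with full support. There are linking functions $f_n,g_n:Q\to I$ such that, for all $u,v\in I$,
\[
 C(u,v)-\frac1n\le P\bigl(f_n(S,T)\le u,\ g_n(S,1-T)\le v\bigr)\le C(u,v).
\]
\end{proposition}

\begin{proof}
Take the chain constructed in Lemma \ref{lem:fixed} and write $\psi_k=\varphi_k^\sharp$. By Lemma \ref{lem:conj}\textbf{(c)},
\begin{equation}\label{eq:two}
 \varphi_k\ge m_k\qquad\mbox{and}\qquad\psi_k=m_k^\sharp,\qquad 1\le k<n.
\end{equation}
For $1\le k\le n$ define continuous functions $a_k,b_k:I\to I$ by
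\[
 d_k\circ a_k=\varphi_k-\varphi_{k-1},\qquad d_k\circ b_k=\frac1n-(\psi_k-\psi_{k-1}).
\]
Then $a_k$ is nondecreasing from $0$ to $1$, and by Lemma \ref{lem:conj}\textbf{(a)} $b_k$ is nonincreasing from $1$ to $0$. The key point is that
\begin{equation}\label{eq:key}
 a_k\ge a_{k+1}\qquad\mbox{and}\qquad b_k\le b_{k+1},\qquad 1\le k<n.
\end{equation}
The first relation in \eqref{eq:two}, together with \eqref{eq:mean}, gives $a_k\ge t_k\ge a_{k+1}$. For the other inequality fix $v$, and use the second relation in \eqref{eq:two} to choose $u$ with
\[
 \psi_k(v)=C(u,v)+\frac kn-m_k(u).
\]
By \eqref{eq:conj} we also have $\psi_{k\pm1}(v)\le C(u,v)+\frac{k\pm1}n-\varphi_{k\pm1}(u)$. Subtracting and using \eqref{eq:mean}, we get
\begin{align*}
 \psi_k(v)-\psi_{k-1}(v)&\ge\frac1n-d_k(t_k(u)),\\
 \psi_{k+1}(v)-\psi_k(v)&\le\frac1n-d_{k+1}(t_k(u)).
\end{align*}
This says that $b_k(v)\le t_k(u)\le b_{k+1}(v)$, and \eqref{eq:key} is proved.

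For $(s,t)\in Q$ and $k=\lceil ns\rceil$ let
\[
 f_n(s,t)=\min\{u\,;\,a_k(u)\ge t\},\qquad g_n(s,t)=\min\{v\,;\,b_k(v)\le1-t\}.
\]
Both functions are nondecreasing in $t$, and by \eqref{eq:key} also in $s$. On the event $\lceil nS\rceil=k$, the inequality $f_n(S,T)\le u$ means $T\le a_k(u)$, and $g_n(S,1-T)\le v$ means $T\ge b_k(v)$. So the probability in the statement equals
\[
 \sum_{k=1}^n\max\{0,\ d_k(a_k(u))-d_k(b_k(v))\}.
\]
By \eqref{eq:key}, the indices with $a_k(u)>b_k(v)$ form an initial segment. The sum is therefore the largest partial sum of the differences $d_k(a_k(u))-d_k(b_k(v))$, the empty sum included. The $k$-th partial sum is $\varphi_k(u)+\psi_k(v)-\frac kn$, and Lemma \ref{lem:chain} completes the proof.
\end{proof}

We record for later use that the construction gives
\begin{equation}\label{eq:joint}
 P\bigl(f_n(S,T)\le u,\ S\le k/n\bigr)=\varphi_k(u).
\end{equation}
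We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $C$ be any copula, and let the d.f.\ of $(S,T)$ be an absolutely continuous copula $D$, for instance $D=\Pi$. Then there are linking functions $f,g:Q\to I$ such that $C$ is the d.f.\ of $(f(S,T),g(S,1-T))$.
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:approx} to $D_n=(1-\frac1n)D+\frac1n\Pi$, which has full support. The measures $\mu_{D_n}$ and $\mu_D$ differ by at most $\frac1n$ on every Borel set. Hence the d.f.\ of $(f_n(S,T),g_n(S,1-T))$ is within $\frac2n$ of $C$. By Lemma \ref{lem:helly}, along a subsequence $f_n\to f$ and $g_n\to g$ a.e. Since $D$ is absolutely continuous, the random pairs converge almost surely (a.s.) to $(f(S,T),g(S,1-T))$. So this pair has d.f.\ $C$.
\end{proof}

Symmetric RMM copulas arise in \cite{KoOm} by taking the two generators equal. The same device gives all exchangeable pairs here.

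\begin{corollary}\label{cor:general}
Every bivariate d.f.\ $H$ has a representation $(f,g)$. One can take $f=g$ if and only if $H$ is symmetric.
\end{corollary}

\begin{proof}
Represent a copula of $H$. The linking functions omit the values $0$ and $1$, since by monotonicity such a value would be taken on a set of positive measure. Composing them with the marginal quantile functions of $H$ gives the first claim.

If $f=g$, replacing $T$ by $1-T$ shows that $H$ is symmetric. Conversely, let $(X,Y)$ have a symmetric d.f.\ $H$, and let $(f_1,g_1)$ represent the d.f.\ of $(\max\{X,Y\},\min\{X,Y\})$. After a change on a null set, $f_1$ and $g_1$ are left-continuous in $s$. We have $g_1(s,1-t)\le f_1(s,t)$ a.e. Letting $t\downarrow0$ gives $\sup_t g_1(s,t)\le\inf_t f_1(s,t)$ for almost all $s$, and then for all $s$ by left-continuity. Hence
\[
 f(s,t)=\begin{cases}
 g_1(s,2t),& t<\frac12;\\
 \sup_{r}g_1(s,r),& t=\frac12;\\
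 f_1(s,2t-1),& t>\frac12
 \end{cases}
\]
is a linking function. Given $T>\frac12$, the pair $(f(S,T),f(S,1-T))$ is distributed as $(\max\{X,Y\},\min\{X,Y\})$. Given $T<\frac12$, it is distributed as the reversed pair. By symmetry of $H$, the average of these two laws is the law of $(X,Y)$.
\end{proof}

\section{Generators of a copula}\label{sec:gen}

In this section and the next one $S$ and $T$ are independent, and $(U,V)$ is given by \eqref{eq:model}.

\medskip
\textbf{Definition.} Functions $A,B$ on $I^2$ form a \emph{pair of generators} of $C$ if
\begin{description}
\item[(A1)] $A$ and $B$ are copulas, concave in the second variable;
\item[(A2)] $\displaystyle C(u,v)=\max_{s\in I}\{A(u,s)+B(v,s)-s\}$ for all $u,v\in I$.
\end{description}

\begin{theorem}\label{thm:closed}
A function $C$ on $I^2$ is a copula if and only if it has a pair of generators. It is a symmetric copula if and only if it has a pair with $A=B$. Taking for $A$ and $B$ the d.f.'s of $(U,S)$ and $(V,S)$ gives a bijection between the representations of a copula and its pairs of generators.
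\end{theorem}

\begin{proof}
Let $f$ be a linking function with $f(S,T)$ uniform, and put $a(u,s)=P(f(s,T)\le u)$. This is nonincreasing in $s$, so the d.f.\ $A(u,s)=\int_0^sa(u,r)\,dr$ of $(f(S,T),S)$ is a copula concave in $s$. The events $\{f(S,T)\le u\}$ and $\{T\le a(u,S)\}$ agree a.s. Using rational $u$, we see that $A$ determines $f$ a.e.

Conversely, let $A$ be a copula concave in $s$. Its right derivative $a(u,s)$ in $s$ is nonincreasing in $s$ and nondecreasing in $u$, from $0$ to $1$. So $f(s,t)=\inf\{u\,;\,a(u,s)\ge t\}$ is a linking function, and
\[
 \{t\le a(u,s)\}\subseteq\{f\le u\}\subseteq\{t\le a(u',s)\}\qquad\mbox{for}\ u<u'.
\]
By continuity of $A$, the pair $(f(S,T),S)$ has d.f.\ $A$.

Finally, let $f,g$ correspond in this way to $A,B$, with derivatives $a,b$. Then
\begin{equation}\label{eq:product}
 P(U\le u,V\le v)=\int_0^1\max\{0,\ a(u,r)+b(v,r)-1\}\,dr.
\end{equation}
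Since $a(u,r)+b(v,r)-1$ is nonincreasing in $r$, this equals the right-hand side of \textbf{(A2)}. All the claims now follow from Theorem \ref{thm:main} and Corollary \ref{cor:general}.
\end{proof}

The integral \eqref{eq:product} is known as the $W$-product or lower product of $A$ and $B$ \cite{AnRu,DuKlQu}. So Theorem \ref{thm:closed} says that every copula is the lower product of two stochastically increasing copulas. We show next that either generator determines the other.

\begin{lemma}\label{lem:dual}
If $(A,B)$ is a pair of generators of $C$, then $B(\cdot,s)=A(\cdot,s)^\sharp$ and $A(\cdot,s)=B(\cdot,s)^\flat$ for all $s\in I$.
\end{lemma}

\begin{proof}
Fix $v,s$. Condition \textbf{(A2)} gives $B(v,s)\le A(\cdot,s)^\sharp(v)$. Consider the concave functions $\ell_u(r)=A(u,r)+B(v,r)-r$. The set of $u$ for which $\ell_u$ has a maximizer in $[0,s]$ is closed and contains $0$. The set of $u$ for which it has a maximizer in $[s,1]$ is closed and contains $1$. These sets cover $I$, so they have a common point $u$. By concavity $s$ maximizes $\ell_u$. Thus $B(v,s)=C(u,v)+s-A(u,s)\ge A(\cdot,s)^\sharp(v)$. The second identity is proved in the same way.
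\end{proof}

\begin{theorem}\label{thm:extreme}
Every copula $C$ has pairs of generators $(A_-,B_+)$ and $(A_+,B_-)$ such that
\[
 A_-\le A\le A_+\qquad\mbox{and}\qquad B_-\le B\le B_+
\]
for each of its pairs of generators $(A,B)$. Moreover, $A_-$ is the increasing pointwise limit of the functions
\[
 A_0=C,\qquad A_{j+1}(\cdot,s)=\widehat{A}_j(\cdot,s)^{\sharp\flat},
\]
where $\widehat{A}_j(u,\cdot)$ is the least concave majorant of $A_j(u,\cdot)$.
\end{theorem}

\begin{proof}
Call a function $A$ on $I^2$ \emph{admissible} if it is concave in the second variable and $A(\cdot,s)$ is a closed element of $\cL_s$ for every $s$. By Lemma \ref{lem:dual}, the first member of every pair of generators is admissible.

Let $(A_-,B_+)$ belong to the representation constructed in Theorem \ref{thm:main} for $D=\Pi$, and let $A$ be admissible. Suppose a chain satisfies $\varphi_k\le A(\cdot,k/n)$ for all $k$. Then
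\[
 m_k=\tfrac12(\varphi_{k-1}+\varphi_{k+1})\le A(\cdot,k/n)
\]
by concavity, and $m_k^{\sharp\flat}\le A(\cdot,k/n)$ by closedness. So the operations $R_k$ of Lemma \ref{lem:fixed} preserve these inequalities. The initial chain satisfies them by \eqref{eq:least}, and hence so does the limit chain. By \eqref{eq:joint},
\[
 P\bigl(f_n(S,T)\le u,\ S\le s\bigr)\le A(u,\lfloor ns\rfloor/n)+\frac1n.
\]
Let $n\to\infty$ along the subsequence of Theorem \ref{thm:main}. As $A(u,\cdot)$ is continuous on $(0,1)$, we get $A_-(u,s)\le A(u,s)$ there, and for $s=0,1$ equality holds. Thus $A_-$ is the smallest admissible function. In particular, every pair of generators satisfies $A_-\le A$, and then $B\le B_+$ by Lemmas \ref{lem:dual} and \ref{lem:conj}\textbf{(b)}. Since $(A,B)$ generates $C$ exactly when $(B,A)$ generates its transpose, we also obtain $(A_+,B_-)$.

For the last claim, note that $\widehat{A}_j(\cdot,s)$ is the supremum of the functions $\lambda A_j(\cdot,s')+(1-\lambda)A_j(\cdot,s'')$ with $\lambda\in I$ and $\lambda s'+(1-\lambda)s''=s$. By induction, starting from \eqref{eq:least}, it lies in $\cL_s$ and
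\[
 A_j\le\widehat{A}_j\le A_{j+1}\le A_-.
\]
The common limit of $A_j$ and $\widehat{A}_j$ has closed sections and is concave in $s$. It is thus admissible, and so it equals $A_-$.
\end{proof}

In the pair $(A_-,B_+)$ the shock $S$ is as little concordant with $U$, and as concordant with $V$, as the copula allows.

\begin{example}
A copula may have more than one representation.
\end{example}

\begin{proof}
If $C$ is concave in its second variable, the iteration stops at once, so that $A_-=C$ and $B_+=M$. This is the conditional quantile construction, with $V=S$. For $C=\Pi$ the two extreme representations are $(U,V)=(T,S)$ and $(U,V)=(S,1-T)$.
\end{proof}

\section{Statistical aspects of the representation}\label{sec:stat}

We now ask whether the shocks can be recovered from the components, and the linking functions from the copula. Both answers rest on the following observation.

\begin{lemma}\label{lem:order}
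Let $\Phi(s,t)=(u,v)$ and $\Phi(s',t')=(u',v')$, where $u<u'$. If $v<v'$, then $s<s'$. If $v>v'$, then $t<t'$.
\end{lemma}

\begin{proof}
Since $u<u'$, we cannot have both $s\ge s'$ and $t\ge t'$. So $s\ge s'$ forces $t<t'$, and hence $v\ge v'$. Likewise $t\ge t'$ forces $s<s'$, and hence $v\le v'$.
\end{proof}

A subset of $I^2$ is \emph{nonincreasing} if it contains no two points $p<q$. It is \emph{nondecreasing} if its image under $(u,v)\mapsto(u,1-v)$ is nonincreasing. Both properties pass to the closure.

\begin{theorem}\label{thm:recover}
For any representation of a copula $C$ the following are equivalent.
\begin{description}
\item[(a)] $\mu_C$ vanishes on every closed nonincreasing set.
\item[(b)] $S=\sigma(U,V)$ a.s.\ for some linking function $\sigma$.
\item[(c)] $S=\sigma(U,V)$ a.s.\ for some Borel function $\sigma$.
\end{description}
The same is true with nondecreasing sets in {\rm\textbf{(a)}} and with $T=\tau(U,1-V)$ in {\rm\textbf{(b)}} and {\rm\textbf{(c)}}.
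\end{theorem}

\begin{proof}
Assume \textbf{(a)}. Let $\sigma(p)=\sup\{s\,;\,\Phi(s,t)<p\ \mbox{for some}\ t\}$, with $\sup\emptyset=0$. This function is nondecreasing in each variable and lower semicontinuous, and $\sigma(\Phi(s,t))\le s$ by Lemma \ref{lem:order}. For rational $r$, the set
\[
 N_r=\{\Phi(s,t)\,;\ \sigma(\Phi(s,t))<r<s\}
\]
is nonincreasing, because $p\in N_r$ and $p<q$ imply $\sigma(q)>r$. So its closure is $\mu_C$-null, and \textbf{(b)} follows. Clearly \textbf{(b)} implies \textbf{(c)}.

Assume \textbf{(c)} and let $\Gamma$ be closed and nonincreasing. The open intervals spanned by its vertical sections are pairwise disjoint, and the same holds for its horizontal sections. So only countably many vertical or horizontal lines meet $\Gamma$ more than once. Removing these null sets leaves a set $\Gamma'$ in which no two points are comparable in the coordinatewise order. For fixed $t$, both coordinates of $\Phi(\cdot,t)$ are nondecreasing, so this map takes at most one value in $\Gamma'$. Hence at most one $s$ satisfies both $\Phi(s,t)\in\Gamma'$ and $s=\sigma(\Phi(s,t))$. By Fubini's theorem $\mu_C(\Gamma')=0$.

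For the last claim, apply the above to the pair $(U,1-V)$. It has the form \eqref{eq:model} with the roles of $S$ and $T$ exchanged.
\end{proof}

For a bivariate normal pair with equal variances, $X+Y$ and $X-Y$ are independent. Part \textbf{(a)} below gives a nonlinear version of this fact for all absolutely continuous copulas.

\begin{corollary}
{\rm\textbf{(a)}} Let $(X,Y)$ have continuous marginals and an absolutely continuous copula. Then there are functions $\sigma,\tau$, nondecreasing in each variable, such that $\sigma(X,Y)$ and $\tau(X,-Y)$ are independent, uniform, and together determine $(X,Y)$ a.s.

{\rm\textbf{(b)}} In any representation of an RMM copula, $T$ is a.s.\ a function of $(U,V)$. The same holds for $S$ if and only if the copula is absolutely continuous.
\end{corollary}

\begin{proof}
Closed nonincreasing and nondecreasing sets have Lebesgue measure zero. So \textbf{(a)} follows from Theorems \ref{thm:main} and \ref{thm:recover}, after composing with the marginal d.f.'s. By \cite[Section 3]{KoOm}, the singular component of an RMM copula is concentrated on the boundary in $Q$ of its zero set. This boundary is nonincreasing. Its intersection with a nondecreasing set lies in the union of one vertical and one horizontal line, and so is null. Now \textbf{(b)} follows from Theorem \ref{thm:recover}.
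\end{proof}

We turn to uniqueness. The factorization of the masses into widths and heights in the next proof is an instance of the splitting in \cite{CKLMS}, and the placement by longest chains is the one used in \cite{MFNK}.

\begin{proposition}\label{prop:tiling}
Suppose a distribution is concentrated on finitely many atoms, no two of which have a coordinate in common. Then it has exactly one representation, and the preimages of the atoms under $\Phi$ are rectangles, up to null sets.
\end{proposition}

\begin{proof}
A representation exists by Corollary \ref{cor:general}. Let $w_p>0$ be the mass of the atom $p$. Let $I_p$ and $J_p$ be the open intervals spanned by the two projections of $\Phi^{-1}(p)$. By Lemma \ref{lem:order}, $I_p$ lies to the left of $I_q$ if $p<q$, and $J_p\cap J_q=\emptyset$ if $p$ and $q$ are incomparable. So the rectangles $I_p\times J_p$ are disjoint. Their areas are at least $w_p$, and $\sum w_p=1$. Hence they tile the square and agree a.e.\ with the preimages.

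Let $I'_p\times J'_p$ come from a second representation, and put $\lambda_p=|I_p|/|I'_p|$. The rectangles $I_p\times J'_p$ are again disjoint, and they have areas $w_p\lambda_p$. So are the rectangles $I'_p\times J_p$, which have areas $w_p/\lambda_p$. Thus $\sum w_p(\lambda_p+1/\lambda_p)\le2$, which forces $\lambda_p=1$ for all $p$.

The left endpoint of $I_p$ is at least $|I_{q_1}|+\dots+|I_{q_m}|$ whenever $q_1<\dots<q_m<p$. Now take a horizontal line through $I_p\times J_p$ that contains no side of a rectangle. The atoms of the rectangles it crosses are pairwise comparable, so equality holds for some, possibly empty, sequence $q_1,\dots,q_m$. Hence the widths determine the intervals, and $I_p=I'_p$. The same argument with vertical lines gives $J_p=J'_p$.
\end{proof}

\begin{theorem}
The copulas having exactly one representation form a dense $G_\delta$ subset of the space of all copulas with the uniform distance.
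\end{theorem}

\begin{proof}
Let $\gamma(C)=\max(A_+-A_-)$, the largest distance between the first members of two pairs of generators of $C$. By Theorem \ref{thm:closed} and Lemma \ref{lem:dual}, the representation is unique exactly when $\gamma(C)=0$. The pairs satisfying \textbf{(A1)} form a compact set, and the right-hand side of \textbf{(A2)} depends continuously on the pair. Therefore the sets $\{\gamma\ge\varepsilon\}$ are closed.

Suppose $C$ puts mass $\frac1n$ on each of $n$ cells of the regular $n\times n$ grid, one in every row and column. If $(f,g)$ represents $C$, then $(\lceil nf\rceil,\lceil ng\rceil)$ represents a fixed distribution of the kind considered in Proposition \ref{prop:tiling}. So $A(k/n,s)$ does not depend on the representation, and $\gamma(C)\le\frac1n$. Every copula is a limit of such copulas with $n\to\infty$: select the cells by the ranks of a sample of size $n$ and apply the Glivenko--Cantelli theorem. Hence each set $\{\gamma<\varepsilon\}$ is open and dense, and Baire's theorem applies.
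\end{proof}

\section{The trivariate case}\label{sec:three}

With three components a shock can act in four ways, up to an overall sign. One might expect that four shocks, or at any rate sufficiently many, would generate all trivariate copulas. We show that this is false.

\medskip
\textbf{Definition.} A random vector $X$ follows a \emph{monotone shock model} if $X_i=h_i(Z_1,\dots,Z_m)$ for some $m$, where the $Z_j$ are independent real random variables and the $h_i$ are Borel functions on a product of intervals. For every $i$ and $j$ we require that $h_i$ be either nondecreasing throughout or nonincreasing throughout in its $j$-th variable.

\medskip
Let $K_1,K_2,K_3$ be the open cells of the regular $3\times3\times3$ grid of $I^3$ in positions $(1,2,3)$, $(2,3,1)$ and $(3,1,2)$. We use the fact that bounded nondecreasing Borel functions of independent real random variables have nonnegative covariance \cite{EsPrWa}. The last step of the proof is the inflation argument of Wolfe, Spekkens and Fritz \cite{WoSpFr} for the triangle network.

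\begin{theorem}
Let $X=(X_1,X_2,X_3)$ follow a monotone shock model, and let $\pi_i=P(X\in K_i)$. Then
\begin{equation}\label{eq:three}
 \pi_1\pi_2\pi_3\le124\,(1-\pi_1-\pi_2-\pi_3).
\end{equation}
In particular, the copula whose mass is spread uniformly over $K_1\cup K_2\cup K_3$ is not a uniform limit of copulas of monotone shock models with continuous marginals.
\end{theorem}

\begin{proof}
Put $\delta=1-\pi_1-\pi_2-\pi_3$. After replacing some shocks by their negatives, each shock acts on the components according to one of the sign patterns
\[
 \epsilon^0=(+,+,+),\quad\epsilon^1=(+,-,+),\quad\epsilon^2=(-,+,+),\quad\epsilon^3=(+,+,-).
\]
Group the shocks accordingly into independent, possibly empty, blocks $Y_0,\dots,Y_3$. Each $\epsilon^r$ defines a coordinatewise order on $\mathbb{R}^3$, in which $X$ is a nondecreasing function of $Y_r$. The displacements from $K_2$ to $K_3$, from $K_3$ to $K_1$, and from $K_1$ to $K_2$ have signs $\epsilon^1$, $\epsilon^2$ and $\epsilon^3$, respectively.

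Fix $i\in\{1,2,3\}$ and $r\in\{0,i\}$. In the order given by $\epsilon^r$, no point of $K_i$ is comparable with a point of the other two cells. Let $G$ be the upper set generated by $K_i$, and $G'$ the one generated by the other two cells. Then $G\cap G'$ misses all three cells. Condition on all blocks except $Y_r$. Let $q$ be the conditional probability of $X\in K_i$, and $\beta$ the conditional probability that $X$ lies in none of the cells. The covariance inequality, applied to the events $X\in G$ and $X\in G'$, gives
\[
 q(1-q-\beta)\le\beta,\qquad\mbox{so that}\qquad q(1-q)\le2\beta.
\]
Hence replacing $Y_r$ by an independent copy changes the indicator of $X\in K_i$ with probability $2E[q(1-q)]\le4\delta$.

Replacing both $Y_0$ and $Y_i$ changes it with probability at most $8\delta$. By Fubini's theorem, the same bound holds when they are replaced by suitable constants. We obtain $\{0,1\}$-valued functions
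\[
 \chi_1(Y_2,Y_3),\qquad\chi_2(Y_3,Y_1),\qquad\chi_3(Y_1,Y_2)
\]
with $P(\chi_i\ne\mathbf{1}_{X\in K_i})\le8\delta$. Call a value of $(Y_1,Y_2,Y_3)$ \emph{bad} if $\chi_1+\chi_2+\chi_3\ne1$ there. The bad values have probability at most $25\delta$.

Let $(Y_1',Y_2',Y_3')$ be an independent copy of $(Y_1,Y_2,Y_3)$. The event
\[
 \chi_1(Y_2,Y_3')=\chi_2(Y_3,Y_1')=\chi_3(Y_1,Y_2')=1
\]
has probability $E\chi_1\,E\chi_2\,E\chi_3$. Suppose it occurs and none of the triples $(Y_1,Y_2,Y_3')$, $(Y_1',Y_2,Y_3)$, $(Y_1,Y_2',Y_3)$ is bad. These triples give, in turn, $\chi_3(Y_1,Y_2)=0$, $\chi_1(Y_2,Y_3)=0$ and $\chi_2(Y_3,Y_1)=0$. So $(Y_1,Y_2,Y_3)$ is bad. Thus on this event at least one of four identically distributed triples is bad, and $E\chi_1\,E\chi_2\,E\chi_3\le100\delta$. Since $|E\chi_i-\pi_i|\le8\delta$, inequality \eqref{eq:three} follows.

Applying continuous marginal d.f.'s to a monotone shock model gives another such model. So the copulas of these models satisfy \eqref{eq:three}, and so do their uniform limits. For the copula in the statement, the left-hand side is $\frac1{27}$ and the right-hand side is $0$.
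\end{proof}

\textbf{Remark.} Adding independent coordinates gives the same conclusion in every dimension above three. So two is the largest dimension in which monotone shock models can produce, or even approximate, every copula.

\begin{thebibliography}{99}
\small

\bibitem{AnRu} J.~Ansari, L.~R\"uschendorf, Sklar's theorem, copula products, and ordering results in factor models, \emph{Depend. Model.} 9 (2021), 267--306.

\bibitem{AuHa} R.~J.~Aumann, S.~Hart, Bi-convexity and bi-martingales, \emph{Israel J. Math.} 54 (1986), 159--180.

\bibitem{CKLMS} I.~Csisz\'ar, J.~K\"orner, L.~Lov\'asz, K.~Marton, G.~Simonyi, Entropy splitting for antiblocking corners and perfect graphs, \emph{Combinatorica} 10 (1990), 27--40.

\bibitem{DuKlQu} F.~Durante, E.~P.~Klement, J.~J.~Quesada-Molina, Copulas: compatibility and Fr\'echet classes, arXiv:0711.2409.

\bibitem{DuOmOrRu} F.~Durante, M.~Omladi\v{c}, L.~Ora\v{z}em, N.~Ru\v{z}i\'{c}, Shock models with dependence and asymmetric linkages, \emph{Fuzzy Sets and Systems} 323 (2017), 152--168.

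\bibitem{EsPrWa} J.~D.~Esary, F.~Proschan, D.~W.~Walkup, Association of random variables, with applications, \emph{Ann. Math. Statist.} 38 (1967), 1466--1474.

\bibitem{Fels} S.~Felsner, Exploiting air-pressure to map floorplans on point sets, \emph{J. Graph Algorithms Appl.} 18 (2014), 233--252.

\bibitem{Kahn} J.~Kahn, A note on positive association, arXiv:2210.08653.

\bibitem{KBKoMoOm} D.~Kokol Bukov\v{s}ek, T.~Ko\v{s}ir, B.~Moj\v{s}kerc, M.~Omladi\v{c}, Asymmetric linkages: maxmin vs.\ reflected maxmin copulas, arXiv:1808.07737.

\bibitem{KoOm} T.~Ko\v{s}ir, M.~Omladi\v{c}, Reflected maxmin copulas and modeling quadrant subindependence, arXiv:1808.07646.

\bibitem{Lehm} E.~L.~Lehmann, Some concepts of dependence, \emph{Ann. Math. Statist.} 37 (1966), 1137--1153.

\bibitem{MaScSc} J.-F.~Mai, S.~Schenk, M.~Scherer, Exchangeable exogenous shock models, \emph{Bernoulli} 22 (2016), 1278--1299.

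\bibitem{Mars} A.~W.~Marshall, Copulas, marginals, and joint distributions, in: \emph{Distributions with Fixed Marginals and Related Topics}, IMS Lecture Notes Monogr. Ser. 28, 1996, 213--222.

\bibitem{MaOl} A.~W.~Marshall, I.~Olkin, A multivariate exponential distribution, \emph{J. Amer. Statist. Assoc.} 62 (1967), 30--44.

\bibitem{MFNK} H.~Murata, K.~Fujiyoshi, S.~Nakatake, Y.~Kajitani, VLSI module placement based on rectangle-packing by the sequence-pair, \emph{IEEE Trans. Comput.-Aided Design} 15 (1996), 1518--1524.

\bibitem{Nels} R.~B.~Nelsen, \emph{An Introduction to Copulas}, 2nd ed., Springer, 2006.

\bibitem{OmRu} M.~Omladi\v{c}, N.~Ru\v{z}i\'{c}, Shock models with recovery option via the maxmin copulas, \emph{Fuzzy Sets and Systems} 284 (2016), 113--128.

\bibitem{Read} M.~Read, Sign restrictions and supply-demand decompositions of inflation, arXiv:2609.06907.

\bibitem{Rose} M.~Rosenblatt, Remarks on a multivariate transformation, \emph{Ann. Math. Statist.} 23 (1952), 470--472.

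\bibitem{ViOm} M.~Vidmar, M.~Omladi\v{c}, Copulas for maxmin systems, arXiv:1512.08857.

\bibitem{Vill} C.~Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\bibitem{WiKoCe} S.~Wimer, I.~Koren, I.~Cederbaum, Floorplans, planar graphs, and layouts, \emph{IEEE Trans. Circuits Syst.} 35 (1988), 267--278.

\bibitem{WoSpFr} E.~Wolfe, R.~W.~Spekkens, T.~Fritz, The inflation technique for causal inference with latent variables, \emph{J. Causal Inference} 7 (2019), no.~2.

\end{thebibliography}

\end{document}
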